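# The Optimal Exponent of Strong Gaussian Approximation for Quantiles under Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asymptotic anytime-valid inference for a quantile rests on an almost-sure approximation of the estimator by a Gaussian sample mean. Under local differential privacy, Cai, Hu and Wu (2026) obtain a remainder $o(T^{-1/2-\lambda})$ with $\lambda<1/6$ for Lipschitz densities. We show that the optimal exponent is $s/(s+1)$ when the density has Hölder smoothness $s>0$ near the quantile. One online estimator attains every smaller exponent without knowing $s$, using the same one-bit responses and keeping the same limiting variance. No sequentially interactive private protocol does better. For Lipschitz densities our remainder is $T^{-1}(\log T)^{3/4+o(1)}$, which is below the Komlós–Major–Tusnády rate. For smooth densities it is $T^{-3/2+o(1)}$. Both the upper and the lower bound come from relating the coupling error to the square of the error made in estimating the limiting scale.

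**Keywords:** confidence sequences, exact coupling, local differential privacy, quantile estimation, strong approximation

## 1 Introduction

A platform that tracks median pay or tail latency wants to inspect its estimate at any time, while its users may be unwilling to reveal their values. Local differential privacy (LDP) protects the users, since only randomized messages leave their devices (Warner, 1965; Duchi et al., 2018). Asymptotic confidence sequences permit the repeated inspection (Waudby-Smith et al., 2024). To build them around an estimator $\widehat q_T$ of a quantile $q$, one finds i.i.d. centered Gaussian variables $Z_i$ such that

$$
\mathcal E_T:=\widehat q_T-q-\frac1T\sum_{i=1}^T Z_i=o_{\rm a.s.}(T^{-1/2-\lambda}).\tag{1}
$$

This paper determines how large $\lambda$ can be.

Online LDP quantile inference from binary responses was developed by Liu et al. (2023). The closest work to ours is Cai et al. (2026), which extends Cai et al. (2025). Its main theorem proves (1) for a pooled average of parallel stochastic gradient descent (SGD) chains. It assumes a globally Lipschitz density, and its exponent is below $1/6$ for every step size and chain schedule. For smooth nonlinear stochastic approximation, the bounds of Xie et al. (2024) also stop at $1/6$. Later work treats constant-step SGD (Keslin and Wu, 2026), quantile SGD under dependence (Li et al., 2026), and many private quantiles at a fixed horizon (Liu and Hu, 2026). Belomestny et al. (2026) prove fixed-time lower bounds for averaged SGD. None of these identifies the best exponent in (1) over all private procedures.

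Three obstacles stand in the way. First, averaged SGD lags behind its data and accumulates a curvature bias. Second, removing these errors leaves an average of non-Gaussian scores. Such an average can be coupled at rate $\log T/T$ (Komlós et al., 1975, 1976), and no faster (Bártfai, 1966). Third, the variance of $Z_i$ depends on the unknown density at $q$. A path that stays very close to a Gaussian walk reveals this variance through its quadratic variation, and privacy limits how quickly a density can be learned.

Only the third obstacle is intrinsic. We remove the first two by post-processing. The analyst releases the increments of a preliminary estimator in slightly perturbed blocks and fills each block with a simulated Gaussian bridge of estimated scale. A relative scale error $\rho$ then costs about $\rho^2T^{-1/2}$ in (1). Under LDP the best possible $\rho$ is about $T^{-s/(2s+2)}$, which gives the exponent $s/(s+1)$.

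Several ingredients come from earlier work. Added noise, simulated bridges and Haar expansions are standard in asymptotic equivalence theory (Brown and Low, 1996; Brown et al., 2004). Our replacement of a small fraction of the observations is related to sample amplification (Axelrod et al., 2020). Liu and Hu (2026) use a private one-step estimator with a finite-difference density estimate, and our preliminary estimator is an open-ended analogue. The private pointwise density rate is known (Rohde and Steinberger, 2020; Kroll, 2021). We adapt to smoothness by the method of Lepski (1990), in the form of Goldenshluger and Nemirovski (1997).

Our contributions are the following.

1. We construct an online LDP estimator that satisfies (1) for every $\lambda<s/(s+1)$, simultaneously for all $s>0$. Under the distributional assumptions of Cai et al. (2026), the exponent rises from $1/6$ to $1/2$.
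2. We prove that no sequentially interactive LDP protocol attains $\lambda=s/(s+1)$ throughout the smoothness class, whatever coupling is used.
3. We give a general theorem that converts a scale-estimation rate into a strong approximation rate. It also applies to the parallel SGD estimator.
4. We obtain sharp time-uniform coverage under any positive order of local smoothness.

Section 2 defines the procedure, Section 3 states the results, and Section 4 concludes. Appendix A contains all proofs.

## 2 Methodology

### 2.1 Privacy and Sequential Protocols

Let $\xi_1,\xi_2,\ldots$ be i.i.d. with distribution function $F$. Fix $\tau\in(0,1)$ and put $q=\inf\{x:F(x)\ge\tau\}$.

**Definition 1 (Sequentially Interactive LDP Protocol).** A protocol starts from a seed $R_0$, independent of the records and with a law not depending on $F$. The seed holds all of the analyst's randomness. User $t$ releases $R_t\sim Q_t(\cdot\mid\xi_t,R_{0:t-1})$, with values in a standard Borel space. The protocol is $\varepsilon$-LDP if

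$$Q_t(E\mid x,R_{0:t-1})\le e^{\varepsilon}Q_t(E\mid x',R_{0:t-1})$$

for all $E,x,x'$ and all histories. An online estimator at time $T$ is a measurable function of $R_{0:T}$.

Our procedure uses only the randomizer of Liu et al. (2023). Given a query point $x$, the user draws independent $U\sim{\rm Bernoulli}(r)$ and $V\sim{\rm Bernoulli}(1/2)$ and sends the bit $U\mathbf 1(\xi\le x)+(1-U)V$. For $0<r<1$ this is $\varepsilon$-LDP with $\varepsilon=\log\{(1+r)/(1-r)\}$. With $\zeta=(\xi,U,V)$, the centered response is

$$
G(x,\zeta)=U\mathbf 1(\xi\le x)+(1-U)V-r\tau-\frac{1-r}{2},\qquad \mathbb E\,G(x,\zeta)=r\{F(x)-\tau\}.
$$

When $F$ has a positive density $f$ at $q$, put

$$
v=\operatorname{Var}G(q,\zeta)=\frac{1-r^2(2\tau-1)^2}{4},\qquad \sigma^2=\frac{v}{r^2f^2(q)}.\tag{2}
$$

This is the limiting variance in Cai et al. (2026). A *Gaussian walk* will mean a sequence $W_T=\sum_{i\le T}Z_i$ with i.i.d. $N(0,\sigma^2)$ increments, possibly defined on an extension of the probability space. We write $[z]_K$ for the projection of $z$ onto $[-K,K]$.

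### 2.2 Locally Private One-Step Recursion

For $k\ge6$, let $N_k=2^k$ and call $I_k=\{N_k+1,\ldots,2N_k\}$ epoch $k$. Set

$$
P_k=\lceil\sqrt k\,\log^2k\rceil,\qquad p_k=1/P_k,\qquad n_k=\Big\lfloor \frac{N_k}{P_k\lceil\log k\rceil}\Big\rfloor .
$$

Every $P_k$-th arrival of the epoch is a *probe*, used to learn the density. The other arrivals are *central*. Fix an enumeration $s_1,s_2,\ldots$ of the positive rationals. For $d\ge1$, let $w_{d,0},\ldots,w_{d,d}$ be the weights such that $\sum_iw_{d,i}\Pi(i)=\Pi'(0)$ for every polynomial $\Pi$ of degree at most $d$.

Start from any fixed $x_6\in\mathbb R$ and $\widehat f_6=1$, and put $X_t=x_6$ for $t\le64$.

**Algorithm 1 (Epoch $k$, given $x_k$ and $\widehat f_k$).**

1. Query each central arrival at $x_k$ and set
$$X_t=x_k-\frac{G(x_k,\zeta_t)}{r\widehat f_k\sqrt{1-p_k}}.$$
For a probe, set $X_t=x_k$.
2. Assign $n_k$ probes to each candidate $s\in\{s_1,\ldots,s_{\lceil\log k\rceil}\}$, ignoring any that are left over. Put $d=\lceil s\rceil$ and $h=h_k(s)=n_k^{-1/(2s+2)}$. For each of these probes, draw $i$ uniformly from $\{0,\ldots,d\}$ and query at $x_k+ih$. Let $\widetilde f_k(s)$ be the average of $(d+1)w_{d,i}G(x_k+ih,\zeta_t)/(rh)$ over them.
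3. At the end of the epoch, intersect the intervals $\widetilde f_k(s)\pm h_k(s)^s\log k$ in increasing order of $s$, stopping before the intersection becomes empty. Let $\widehat f_{k+1}$ be the midpoint of the result, projected onto $[(k+1)^{-1/2},(k+1)^{1/2}]$.
4. With $\overline G_k$ the average central response, set $x_{k+1}=x_k-[\overline G_k/(r\widehat f_k)]_{1/k}$.

The preliminary estimators of the quantile and the scale are

$$
\check q_T=\frac1T\sum_{t\le T}X_t,\qquad \widehat\sigma_k=\frac{\sqrt v}{r\widehat f_k}.\tag{3}
$$

The factor $\sqrt{1-p_k}$ in step 1 restores the variance lost to the probes. It leaves a small drift, which the coupling will absorb.

### 2.3 Gaussian Post-Processing

The next step accepts any online estimator $\check q_T$ and any positive scale estimates $\widehat\sigma_k$ available at time $N_k$. Put $\check S_T=T\check q_T$.

Let $M_k$ be the largest power of two not exceeding $k^2$. Cut $I_k$ into consecutive blocks $I_{k,1},\ldots,I_{k,M_k}$ of length $\ell_k=N_k/M_k$. Write $\Delta_{k,j}S$ for the increment of a sequence $S$ over $I_{k,j}$.

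The analyst draws fresh independent standard normal variables $\eta_{k,j}$ and $\eta_t$. Each block receives a total, computed before the block begins:

$$
A_{k,1}=\ell_k\check q_{N_k}+\widehat\sigma_k\sqrt{\ell_k}\,\eta_{k,1},\qquad
A_{k,j}=\Delta_{k,j-1}\check S+\frac{\sqrt{\ell_k}}{k}\,\eta_{k,j}\quad(2\le j\le M_k).
$$

Set $Y_t=\check q_t+\eta_t$ for $t\le64$. For $t\in I_{k,j}$, define $Y_t$, and then the final estimator, by

$$
Y_t=\frac{A_{k,j}}{\ell_k}+\widehat\sigma_k\Big(\eta_t-\frac1{\ell_k}\sum_{i\in I_{k,j}}\eta_i\Big),\qquad
\widehat q_T=\frac1T\sum_{t\le T}Y_t.\tag{4}
$$

A block can be generated sequentially. If its $n$ remaining entries must sum to $A$, the next one is drawn from $N\{A/n,\widehat\sigma_k^2(1-1/n)\}$. The whole procedure therefore stores $O(\log\log T)$ numbers. Each user answers at most one query, chosen from the public history, so the procedure is $\varepsilon$-LDP.

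## 3 Time-Uniform Approximation and Inference

Both of our assumptions are local.

- **(A1)** $F$ has a continuous derivative $f$ near $q$, and $f(q)>0$.
- **(A2)$_s$** With $d=\lceil s\rceil$, the derivative $f^{(d-1)}$ exists near $q$ and is Hölder continuous there with exponent $s-d+1$.

Condition (A2)$_s$ implies (A2)$_{s'}$ for $0<s'<s$. The Lipschitz assumption of Cai et al. (2026) implies (A2)$_1$.

**Theorem 2 (Strong Gaussian Approximation).** *Assume (A1), and (A2)$_s$ for some $s>0$. Let $\widehat q_T$ be given by (3) and (4). There are i.i.d. $N(0,\sigma^2)$ variables $Z_i$ such that, for every rational $s$ for which (A2)$_s$ holds,*

$$
\Big|\widehat q_T-q-\frac1T\sum_{i=1}^TZ_i\Big|
=O_{\rm a.s.}\Big\{T^{-\frac12-\frac{s}{s+1}}(\log T)^{1-\frac1{2s+2}}(\log\log T)^6\Big\}.\tag{5}
$$

*In particular, if (A2)$_s$ holds for a real $s>0$, then (1) holds for all $\lambda<s/(s+1)$.*

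At $s=1$ the remainder is $O\{T^{-1}(\log T)^{3/4}(\log\log T)^6\}=o(\log T/T)$. Even the oracle statistic $q-T^{-1}\sum_{t\le T}G(q,\zeta_t)/\{rf(q)\}$ cannot be coupled so closely, by Bártfai's theorem. For $s>1$, the distance between $T(\widehat q_T-q)$ and the Gaussian walk tends to zero. The table compares the exponents.

| Density | Cai et al. (2026) | Theorem 2 |
|---|---|---|
| Hölder, $s<1$ | not covered | all $\lambda<s/(s+1)$ |
| Lipschitz | $\lambda<1/6$ at best | all $\lambda<1/2$ |
| Lipschitz derivative | $\lambda<1/6$ at best | all $\lambda<2/3$ |
| $C^\infty$, such as normal or Cauchy | $\lambda<1/6$ at best | all $\lambda<1$ |

The next theorem shows that the power of $T$ in (5) cannot be improved. It allows arbitrary private messages and arbitrary randomization by the analyst.

**Theorem 3 (Lower Bound for All Private Protocols).** *Fix $\tau,r\in(0,1)$, $s>0$ and $0<\varepsilon<\infty$. There is $c>0$ with the following property. For every $\varepsilon$-LDP protocol and every online estimator $\widehat q_T$, there is a distribution with a bounded density, satisfying (A1) and satisfying (A2)$_s$ on all of $\mathbb R$, such that*

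$$
\limsup_{T\to\infty}\,T^{\frac12+\frac s{s+1}}\,|\mathcal E_T|\ge c\quad\text{almost surely}
$$

*under every coupling with i.i.d. centered Gaussian variables $Z_i$ of variance (2).*

The upper and lower bounds thus differ by a factor $o(\log T)$.

Theorem 2 follows from a general result, which uses neither privacy nor the fact that $q$ is a quantile.

**Theorem 4 (From Scale Estimation to Gaussian Approximation).** *Let $q\in\mathbb R$ and $\sigma>0$. Suppose that, for some $c\in(0,1/2)$ and some Gaussian walk $W^0$, almost surely*

$$
T(\check q_T-q)-W^0_T=O(T^{1/2-c}),\qquad \sum_k(\widehat\sigma_k-\sigma)^2<\infty.\tag{6}
$$

*Define $\widehat q_T$ by (4), and let $b_k>0$ be constants with $\sum_kb_k^{-1}<\infty$. There are i.i.d. $N(0,\sigma^2)$ variables $Z_i$ such that, almost surely, for all large $k$ and all $T\in I_k$,*

$$
|\mathcal E_T|\le C\,\frac{(\widehat\sigma_k-\sigma)^2}{\sigma}\sqrt{\frac{b_k}{T}},\tag{7}
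$$

*where $C$ is an absolute constant. Moreover, $\widehat q_T-\check q_T=o_{\rm a.s.}(T^{-1/2})$.*

The last assertion shows that the simulated noise has no first-order cost. The square in (7) can be understood as follows. Two Gaussian walks whose scales differ by a relative amount $\rho$ are hard to distinguish from fewer than $\rho^{-2}$ increments. They can therefore be matched on a grid of spacing about $T\rho^2$. Between grid points, their bridges differ by about $\rho\sqrt{T\rho^2}$.

Theorem 4 can also be applied to the output of Cai et al. (2026) without changing any query. Take their step-size exponent to be $2/3$ and their chain count to be of order $T^\beta$, with $0<\beta<1/4$. Their Theorems 5 and 6 give the first condition in (6) and a scale error $o_{\rm a.s.}(T^{-\zeta})$ for every $\zeta<\beta/2$. Post-processing then yields (1) for every $\lambda<\beta$, so exponents arbitrarily close to $1/4$ are reached. The optimal exponent needs the faster scale estimator (3).

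**Proposition 5 (Preliminary Estimators).** *Assume (A1) and (A2)$_s$ with $s$ rational. The estimators (3) satisfy (6), and*

$$
|\widehat\sigma_k-\sigma|=O_{\rm a.s.}\big(n_k^{-s/(2s+2)}\log k\big).\tag{8}
$$

With one-bit messages, the analyst has to randomize in order to reach (5) for $s>1$.

**Proposition 6 (Necessity of Randomization).** *If each $\widehat q_T$ is a nonrandom function of the first $T$ binary messages, then $\limsup_TT|\mathcal E_T|\ge\sigma/5$ almost surely under every coupling with a Gaussian walk.*

Finally, the delayed-start confidence sequence of Cai et al. (2026), based on the mixture boundary of Robbins and Siegmund (1970), remains valid under our weaker assumptions. Write $\widehat\sigma(T)=\widehat\sigma_k$ for $T\in I_k$.

**Corollary 7 (Sharp Time-Uniform Coverage).** *Under the assumptions of Theorem 2, let $\alpha\in(0,1)$ and let $\omega_m>0$ satisfy $m\omega_m\to0$. Put*

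$$
\gamma_{T,m}=\Big\{\frac{1+T\omega_m}{T^2\omega_m}\log\frac{1+T\omega_m}{\alpha^2}\Big\}^{1/2}.
$$

*Then $\mathbb P\{|\widehat q_T-q|\le\widehat\sigma(T)\gamma_{T,m}\text{ for all }T\ge m\}\to1-\alpha$ as $m\to\infty$.*

## 4 Concluding Remarks

How closely a locally private quantile estimator can follow a Gaussian sample mean is governed by how well its variance can be learned. For smoothness $s$, the optimal exponent is $s/(s+1)$, twice the exponent for private density estimation at a point. One-bit responses suffice to reach it, and $s$ need not be known.

Two questions are left open. The first is the exact logarithmic factor between Theorems 2 and 3. The second is a finite-sample theory. Our statements are almost sure for each fixed $F$, and we do not bound the random time from which (7) holds. The tuning was chosen to keep the proofs short, and we make no claim about coverage at practical sample sizes.

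## Appendix A Proofs

Constants $C$ may change from line to line. Order symbols applied to random quantities hold almost surely.

### A.1 Coupling Tools

For laws with densities $g$ and $g'$, write $\mathrm H^2=\int(\sqrt g-\sqrt{g'})^2$. We use three classical theorems.

- **Exact coupling** (Goldstein, 1979; Thorisson, 2000, Chapter 4). Two sequences of real random variables can be coupled so that they almost surely coincide from some finite random index onward if and only if their laws agree on the tail $\sigma$-field.
- **Kakutani's theorem** (Kakutani, 1948). If $\mu_i$ and $\nu_i$ are equivalent for each $i$ and $\sum_i\mathrm H^2(\mu_i,\nu_i)<\infty$, then $\bigotimes_i\mu_i$ and $\bigotimes_i\nu_i$ are equivalent.
- **The Komlós–Major–Tusnády (KMT) theorem** (Komlós et al., 1975, 1976). Bounded centered i.i.d. variables $\psi_i$ can be coupled with a Brownian motion $B$ of the same variance so that $\mathbb P\{\max_{j\le n}|\sum_{i\le j}\psi_i-B(j)|>C\log n+x\}\le Ce^{-x/C}$ for $x>0$. The constant depends only on the law of $\psi_1$.

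Let $\Gamma$ denote the law of an i.i.d. $N(0,\sigma^2)$ sequence.

**Lemma 8.**

*(a) If the law of $(y_t)_{t\ge1}$ is absolutely continuous with respect to $\Gamma$, there is a Gaussian walk $W$ such that, almost surely, $\sum_{t\le T}y_t=W_T$ for all large $T$.*

*(b) Let $(\mathcal F_t)$ be a filtration. Suppose $Z_t^*\sim N(0,\sigma^2)$ is $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$. If $a_t$ is $\mathcal F_{t-1}$-measurable and $\sum_ta_t^2<\infty$ almost surely, then the law of $(Z_t^*+a_t)$ is absolutely continuous with respect to $\Gamma$.*

*Proof.* (a) A tail event of the sequence of partial sums is invariant under finite permutations of the increments. By the Hewitt–Savage law, it has $\Gamma$-probability zero or one. By absolute continuity, it has the same probability under the law of $(y_t)$. Now apply the exact coupling theorem to the two sequences of partial sums.

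(b) Put $a_t^{(n)}=a_t\mathbf 1\{\sum_{i\le t}a_i^2\le n\}$, so that $\sum_t(a^{(n)}_t)^2\le n$. The martingale

$$\exp\Big[-\sigma^{-2}\sum_{t\le T}\big\{a_t^{(n)}Z_t^*+(a_t^{(n)})^2/2\big\}\Big]$$

is bounded in $L^2$, and its exponent converges almost surely. Its limit is therefore the density of an equivalent probability measure. Under that measure, $(Z_t^*+a_t^{(n)})$ has law $\Gamma$. Thus $(Z_t^*+a_t^{(n)})$ almost surely avoids any given $\Gamma$-null set. Since almost surely $a^{(n)}=a$ for some $n$, so does $(Z_t^*+a_t)$. ∎

The next lemma corrects a wrong scale while moving each variable by a bounded amount.

**Lemma 9.** *Let $\eta\sim N(0,1)$, $K\ge0$ and $u>0$. The variable $u\eta+(1-u)[\eta]_K$ has a positive density. If $u\ge1/2$, its law satisfies $\mathrm H^2\le C(u-1)^2e^{-K^2/4}$ relative to $N(0,1)$.*

*Proof.* Let $\varphi$ be the standard normal density. The density in question equals $\varphi$ on $[-K,K]$. At $\pm(K+y)$ with $y>0$, it equals $g_u(y)^2:=u^{-1}\varphi(K+y/u)$. Differentiating and substituting $w=y/u$ gives, for $u\ge1/2$,

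$$
\int_0^\infty(\partial_ug_u)^2dy=\frac1{4u^2}\int_0^\infty\{w(K+w)-1\}^2\varphi(K+w)\,dw
\le\int_K^\infty(1+z^2)^2\varphi(z)\,dz\le Ce^{-K^2/4}.
$$

Minkowski's inequality now bounds $\|g_u-g_1\|_2$ by $C|u-1|e^{-K^2/8}$. ∎

### A.2 Proof of Theorem 4

Let $\mathcal D$ be the $\sigma$-field generated by the entire sequences $\check q$, $\widehat\sigma$ and $W^0$. The variables $\eta$ are not used in computing $\check q$ or $\widehat\sigma$, so we may construct $W^0$ in such a way that they are independent of $\mathcal D$. Put $\rho_k=|\widehat\sigma_k/\sigma-1|$.

We modify $(Y_t)$ slightly and show that Lemma 8(a) applies to the modified sequence. The modification is used only in the proof and may depend on $\sigma$.

**Step 1: a nearby sequence.** Consider the intervals $J$ of length at least two obtained by repeatedly halving a block, including the block itself. Let $u_J$ equal $|J|^{-1/2}$ on the left half of $J$, $-|J|^{-1/2}$ on the right half, and zero elsewhere. On each block, these Haar vectors form an orthonormal basis of the vectors with sum zero. Hence the variables $\eta_J=\sum_t\eta_tu_J(t)$ are i.i.d. standard normal, and

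$$
Y_t=A_{k,j}/\ell_k+\sum_J\widehat\sigma_k\eta_Ju_J(t),\qquad t\in I_{k,j}.
$$

For $J\subset I_k$, define

$$
y_J=\frac{\rho_k^2b_kN_k}{|J|},\qquad K_J=\sqrt{8\log(y_J\vee1)},\qquad
\beta_J=\widehat\sigma_k\eta_J+(\sigma-\widehat\sigma_k)[\eta_J]_{K_J}.
$$

Let $Y_t'=A_{k,j}/\ell_k+\sum_J\beta_Ju_J(t)$ for $t\in I_{k,j}$, and $Y_t'=Y_t$ for $t\le64$.

The sum $\sum_{t\le T}u_J(t)$ vanishes unless $T\in J$, and its absolute value is at most $\sqrt{|J|}$. For $T\in I_k$, it follows that

$$
\Big|\sum_{t\le T}(Y_t-Y_t')\Big|\le\sigma\rho_k\sum_{J\ni T}K_J\sqrt{|J|}
=\sigma\rho_k^2\sqrt{b_kN_k}\sum_{J\ni T,\;y_J>1}\sqrt{\frac{8\log y_J}{y_J}}
\le C\sigma\rho_k^2\sqrt{b_kN_k}.\tag{9}
$$

The last step holds because the values $y_J$, $J\ni T$, form a geometric progression with ratio two.

**Step 2: absolute continuity given $\mathcal D$.** Describe the sequence $(Y'_t-q)$ by its first 64 entries, its block sums $A_{k,j}-\ell_kq$, and its Haar coefficients $\beta_J$. Given $\mathcal D$, these coordinates are independent and have positive densities.

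Let $\mu_{\mathcal D}$ be the product measure with the following marginals:

- $N(0,\sigma^2)$ for the first 64 entries and for each Haar coefficient;
- $N(0,\sigma^2\ell_k)$ for the first block sum of epoch $k$;
- $N(\Delta_{k,j-1}W^0,\ell_k/k^2)$ for block sum $j\ge2$ of epoch $k$.

We add up the squared Hellinger distances between the conditional marginals and those of $\mu_{\mathcal D}$. Take $k$ so large that $\rho_k\le1/2$.

By (6) and the law of the iterated logarithm, $(\check q_{N_k}-q)^2=O(N_k^{-1}\log k)$. The first block therefore contributes at most

$$C\{\ell_k(\check q_{N_k}-q)^2/\sigma^2+\rho_k^2\}=O(k^{-2}\log k+\rho_k^2).$$

For $j\ge2$, the two marginals are Gaussian with common variance $\ell_k/k^2$. By (6), their means differ by $O(N_k^{1/2-c})$, uniformly in $j$. These blocks together contribute

$$O(M_kk^2N_k^{1-2c}/\ell_k)=O(k^6N_k^{-2c}).$$

There are $N_k/|J|$ Haar coefficients of each length $|J|$. By Lemma 9 with $u=\widehat\sigma_k/\sigma$, they contribute at most

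$$C\frac{N_k}{|J|}\rho_k^2\min(1,y_J^{-2})=\frac C{b_k}\min(y_J,y_J^{-1}),$$

read as zero when $\rho_k=0$. The sum over all lengths is at most $C/b_k$.

All three bounds are almost surely summable in $k$. By Kakutani's theorem, the conditional law of the coordinates is almost surely equivalent to $\mu_{\mathcal D}$.

**Step 3: removing the conditioning.** A null set of the mixture $\mathbb E\mu_{\mathcal D}$ is almost surely null for $\mu_{\mathcal D}$. So the unconditional law of the coordinates is absolutely continuous with respect to $\mathbb E\mu_{\mathcal D}$.

The increments of $W^0$ over distinct blocks are independent. Thus $\mathbb E\mu_{\mathcal D}$ is a product of centered Gaussian laws, in which block sum $j\ge2$ has variance $\ell_k(\sigma^2+k^{-2})$. Replacing these variances by $\ell_k\sigma^2$ has total squared Hellinger cost $O(\sum_kM_kk^{-4})<\infty$. The resulting product is the law of the same coordinates under $\Gamma$.

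A second use of Kakutani's theorem shows that the law of $(Y_t'-q)$ is absolutely continuous with respect to $\Gamma$. By Lemma 8(a), there is a Gaussian walk $W$ with $\sum_{t\le T}(Y_t'-q)=W_T$ for all large $T$. Dividing (9) by $T$ proves (7).

**Step 4: first-order equivalence.** The following quantities are all $O(\sqrt{\ell_k\log k})$, uniformly over epoch $k$:

- the oscillation of $\check S_T-Tq$ within a block;
- the centered totals $A_{k,j}-\ell_kq$;
- the partial sums of $Y_t-A_{k,j}/\ell_k$ within a block;
- the partial sums over $j$ of $k^{-1}\sqrt{\ell_k}\,\eta_{k,j}$.

This follows from (6), the Gaussian maximal inequality, a union bound over at most $k^2$ blocks, and the Borel–Cantelli lemma.

For $T\in I_k$, consider $\sum_{N_k<t\le T}Y_t-(\check S_T-\check S_{N_k})$. All block increments of $\check S$ cancel except at most the last two, so the difference is bounded by a fixed number of the quantities above. Summing over epochs gives $T(\widehat q_T-\check q_T)=O(\sqrt{N_k\log k}/k)=o(\sqrt T)$. ∎

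### A.3 Proof of Proposition 5

Put $e_k=x_k-q$ and $\nu_k=(N_k^{-1}\log k)^{1/2}$. At least half of the arrivals in each epoch are central. Hoeffding's inequality, applied conditionally on the earlier epochs, and the Borel–Cantelli lemma give

$$
\overline G_k/r=F(x_k)-\tau+O(\nu_k).\tag{10}
$$

**Step 1: consistency of $x_k$.** Fix $\delta>0$. On $\{|x-q|\ge\delta\}$, the function $F(x)-\tau$ is bounded away from zero and has the sign of $x-q$. Recall that $\widehat f_k\le\sqrt k$. By (10), for all large $k$, the inequality $|e_k|\ge\delta$ therefore implies $|e_{k+1}|=|e_k|-1/k$. Since $\sum1/k=\infty$ and no step exceeds $1/k$, eventually $|e_k|\le2\delta$. Hence $e_k\to0$.

**Step 2: the density estimate.** Consider a candidate $s'\le s$. Write $d'=\lceil s'\rceil$ and $h=h_k(s')$, and note that $h\le h_k(s)\to0$. The conditional mean of $\widetilde f_k(s')$ is $h^{-1}\sum_iw_{d',i}F(x_k+ih)$.

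For large $k$, Taylor expansion of $F$ at $x_k$ to degree $d'$ shows that this mean is within $Ch^{s'}$ of $f(x_k)$. The constant is uniform in $s'\le s$, because only finitely many degrees occur.

The summands of $\widetilde f_k(s')$ are bounded by $C/h$, and $n_kh^{2s'+2}=1$. By Hoeffding's inequality, a deviation from the conditional mean larger than $\frac12h^{s'}\log k$ has probability at most $2\exp(-\log^2k/C)$. This remains summable after a union bound over $\lceil\log k\rceil$ candidates.

So, eventually, $s$ is a candidate and all intervals with $s'\le s$ contain $f(x_k)$. The final intersection then lies inside the interval with index $s$. Since $f(x_k)\to f(q)>0$, the projection is eventually inactive, and

$$
|\widehat f_{k+1}-f(x_k)|\le2n_k^{-s/(2s+2)}\log k.\tag{11}
$$

**Step 3: the rate of $x_k$.** Let $z_k=e_k-\overline G_k/(r\widehat f_k)$ be the error after an unclipped step. Since $e_k\to0$ and $\widehat f_k\to f(q)$, (10) gives $|z_k|\le|e_k|/4+C\nu_k$ for large $k$.

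If clipping is active at a large $k$, then $|e_k-z_k|>1/k$. This forces $|e_k|\ge1/(2k)$ and hence $|z_k|\le|e_k|/2$. The clipped step thus moves towards $q$, and $e_{k+1}$ lies between $e_k$ and $z_k$. With or without clipping,

$$
|e_{k+1}|\le\max\{|e_k|-1/k,\ |e_k|/4+C\nu_k\}.
$$

While $|e_k|\ge1/k$, the error decreases by at least $1/(2k)$ per step, which cannot continue forever. Once $|e_k|<1/k$, we have $|e_{k+1}|\le|e_k|/4+C\nu_k<1/(k+1)$, and this persists. Because $\nu_{k+1}/\nu_k\to2^{-1/2}>1/4$, we conclude that $e_k=O(\nu_k)$.

Now $f(x_k)-f(q)=O(\nu_k^{s\wedge1})$, and $(s\wedge1)/2>s/(2s+2)$. Together with (11) and $n_{k+1}\asymp n_k$, this proves (8) and the second condition in (6).

**Step 4: linearization.** By Step 3, for some $c\in(0,1/10)$,

$$
\widehat f_k-f(q)=O(N_k^{-2c}),\qquad \{F(x_k)-\tau\}/\widehat f_k=e_k+O(N_k^{-1/2-c}).
$$

Put $\psi_t=-G(q,\zeta_t)/\{rf(q)\}$. These variables are bounded, centered and i.i.d., with variance $\sigma^2$. For central $t\in I_k$, write

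$$G(x_k,\zeta_t)=r\{F(x_k)-\tau\}+G(q,\zeta_t)+D_t.$$

Given the earlier epochs, the $D_t$ are i.i.d. and centered, with variance at most $|F(x_k)-\tau|$. This bound is eventually below $N_k^{-1/3}$. By Kolmogorov's inequality and the Borel–Cantelli lemma, the partial sums of $D_t$ within epoch $k$ are $O(N_k^{2/5})$. Likewise, those of the central $\psi_t$ are $O(k\sqrt{N_k})$.

Among the first $m$ arrivals of the epoch, $(1-p_k)m+O(1)$ are central. Uniformly in $m\le N_k$, we obtain

$$
\sum_{t=N_k+1}^{N_k+m}(X_t-q)=m\big(1-\sqrt{1-p_k}\big)e_k+\frac1{\sqrt{1-p_k}}\sum_{\substack{N_k<t\le N_k+m\\ t\text{ central}}}\psi_t+O(N_k^{1/2-c}).\tag{12}
$$

**Step 5: absorbing the drift.** Apply the KMT theorem separately to the central $\psi_t$ of each epoch. This gives Brownian motions $B_k$ with variance parameter $\sigma^2$ and coupling errors $O(k)$. Construct each $B_k$ from that epoch's $\zeta_t$ and fresh auxiliary randomness, so that it is independent of all earlier epochs.

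For $t=N_k+m\in I_k$, define

$$
Z_t^*=\frac{B_k\{(1-p_k)m\}-B_k\{(1-p_k)(m-1)\}}{\sqrt{1-p_k}},\qquad a_t=\big(1-\sqrt{1-p_k}\big)e_k.
$$

For $t\le64$, let $Z_t^*$ be fresh $N(0,\sigma^2)$ variables and put $a_t=0$. The oscillations of $B_k$ over unit subintervals of $[0,N_k]$ are uniformly $O(k)$. Summing (12) over epochs therefore gives

$$
T(\check q_T-q)=\sum_{t\le T}(Z_t^*+a_t)+O(T^{1/2-c}).
$$

Let $\mathcal F_t$ be generated by $Z_1^*,\ldots,Z_t^*$ and all randomness of the epochs completed by time $t$. Then $Z_t^*\sim N(0,\sigma^2)$ is independent of $\mathcal F_{t-1}$, and $a_t$ is $\mathcal F_{t-1}$-measurable. Moreover,

$$
\sum_{t\in I_k}a_t^2\le N_kp_k^2e_k^2=O\Big(\frac1{k\log^3k}\Big),
$$

which is summable in $k$. Parts (b) and (a) of Lemma 8 now give the first condition in (6). ∎

### A.4 Proof of Theorem 2

Condition (A2)$_s$ holds for some rational $s$, so Proposition 5 gives (6). Apply Theorem 4 with $b_k=k\log^2k$. This yields one coupling, whose bound (7) does not involve $s$.

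We have $n_k\asymp N_k/(\sqrt k\log^3k)$. For each rational $s$ satisfying (A2)$_s$, (8) therefore gives

$$
(\widehat\sigma_k-\sigma)^2=O\big(N_k^{-s/(s+1)}k^{s/(2s+2)}\log^5k\big).
$$

Substituting into (7), with $N_k\asymp T$ and $k\asymp\log T$, proves (5). The last assertion follows by approximating a real $s$ from below by rationals. ∎

### A.5 Proof of Theorem 3

We hide a sequence of signs in the density. Every private protocol must misjudge a fixed fraction of them, whereas an overly accurate coupling would reveal most of them.

**Step 1: the densities.** Let $f_0$ be the unit-variance normal density whose $\tau$-quantile is zero. Fix an even $C^\infty$ function $\chi$, supported in $[-1,1]$, with $\chi=1$ on $[-1/4,1/4]$ and $\int_0^1\chi=0$. Define $\kappa$ by $2(e^\varepsilon-1)\|\chi\|_1\kappa^{s+1}=1/4$. For signs $\theta_j\in\{-1,1\}$, put

$$
T_j=2^{4^j},\qquad h_j=\kappa T_j^{-1/(2s+2)},\qquad f_\theta(x)=f_0(x)+\sum_{j\ge j_0}\theta_jh_j^s\chi(x/h_j).
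$$

Choose $j_0$ so large that, for all $j\ge j_0$,

$$
h_j\le1,\qquad h_{j+1}\le\frac{h_j}4,\qquad\sum_{i>j}h_i^s\le\frac{h_j^s}2,\qquad\|\chi\|_\infty\sum_{i\ge j_0}h_i^s\le\frac12\min_{[-1,1]}f_0 .
$$

Then $f_\theta$ is a bounded, continuous, positive density with $q=0$. Also $f_\theta(0)/f_0(0)\in[1/2,3/2]$.

To check smoothness, put $g=f_\theta-f_0$ and $d=\lceil s\rceil$. Away from zero the sum is locally finite, and only a term with $h_j/4<|x|<h_j$ can have a nonzero derivative at $x$. There is at most one such term, so $|g^{(i)}(x)|\le C|x|^{s-i}$ for $1\le i\le d$ and $x\neq0$. The derivatives of orders $1,\ldots,d-1$ therefore tend to zero at the origin, and $g\in C^{d-1}(\mathbb R)$. Integrating the bound for $i=d$ gives

$$|g^{(d-1)}(x)-g^{(d-1)}(y)|\le C|x-y|^{s-d+1}.$$

Thus (A2)$_s$ holds on $\mathbb R$.

**Step 2: the signs cannot be recovered.** Suppose that $\theta$ and $\theta'$ differ only at index $j$. The total variation distance between $f_\theta$ and $f_{\theta'}$ is at most $2\|\chi\|_1h_j^{s+1}$.

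We use the contraction argument of Duchi et al. (2018). Fix a history, and let $\mu$ and $\mu'$ be the two laws of the next message. For an event $E$, the function $x\mapsto Q_t(E\mid x,R_{0:t-1})$ takes values in $[\underline Q,e^\varepsilon\underline Q]$, where $\underline Q$ is its infimum. Since $\underline Q\le\mu'(E)$,

$$
|\mu(E)-\mu'(E)|\le(e^\varepsilon-1)\,\underline Q\cdot2\|\chi\|_1h_j^{s+1}\le\delta_j\mu'(E),\qquad\delta_j=\tfrac14T_j^{-1/2}.
$$

Hence $|d\mu/d\mu'-1|\le\delta_j$, and the Kullback–Leibler divergence is at most $\delta_j^2$. This has two consequences.

1. The likelihood ratio of $R_{0:2T_{j-1}}$ lies between $(1-\delta_j)^{2T_{j-1}}$ and $(1+\delta_j)^{2T_{j-1}}$. Both bounds tend to one.
2. Given $R_{0:2T_{j-1}}$, the two laws of the messages up to time $2T_j$ have divergence at most $2T_j\delta_j^2=1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$.

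Now let the $\theta_j$ be independent fair signs. Let $\widehat\theta_j$ be any guess of $\theta_j$ based on $R_{0:2T_j}$ and $(\theta_i)_{i<j}$. Condition on $R_{0:2T_{j-1}}$ and on all signs other than $\theta_j$. For large $j$, the first consequence shows that each value of $\theta_j$ has conditional probability at least $1/3$. By the second, the conditional error probability is at least $\frac13(1-\frac14)=\frac14$.

Let $\mathcal H_j$ be generated by $R_{0:2T_j}$ and $(\theta_i)_{i\le j}$. The event $\{\widehat\theta_j\ne\theta_j\}$ belongs to $\mathcal H_j$, and we have shown that $\mathbb P(\widehat\theta_j\ne\theta_j\mid\mathcal H_{j-1})\ge1/4$ for large $j$. The strong law for bounded martingale differences gives

$$
\liminf_{n\to\infty}\frac1n\#\{j_0\le j\le n:\widehat\theta_j\ne\theta_j\}\ge\frac14\quad\text{almost surely}.\tag{13}
$$

**Step 3: a guess based on quadratic variation.** Put

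$$\bar f_j=f_0(0)+\sum_{j_0\le i<j}\theta_ih_i^s,\qquad\bar\sigma_j=\frac{\sqrt v}{r\bar f_j}.$$

We have $\theta_j\{f_\theta(0)-\bar f_j\}\ge h_j^s/2$. So, with $\sigma=\sqrt v/\{rf_\theta(0)\}$, there is $c_1>0$ independent of $\theta$ and $j$ such that

$$
\theta_j(\bar\sigma_j-\sigma)\ge2c_1h_j^s.\tag{14}
$$

Let $\Lambda=16\sup_\theta\sigma^2/c_1^2$, and let $m_j$ be the smallest power of two that is at least $\Lambda h_j^{-2s}$. Then $m_j\asymp T_j^{s/(s+1)}$, so $m_j$ divides $T_j$ for all large $j$. The remaining indices do not affect (13), and we ignore them.

Cut $(T_j,2T_j]$ into $m_j$ equal blocks. For a sequence $S$, let $\|S\|_j^2$ be $T_j^{-1}$ times the sum of its squared block increments. This defines a seminorm. Take $S_T=T\widehat q_T$. Guess $\widehat\theta_j=1$ if $\|S\|_j<\bar\sigma_j$, and $\widehat\theta_j=-1$ otherwise. By (14), a wrong guess implies $|\,\|S\|_j-\sigma|\ge2c_1h_j^s$.

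By Fubini's theorem, there is a fixed $\theta$ for which these guesses satisfy (13) almost surely under $f_\theta$. We keep this $\theta$. Its choice involves no coupling.

**Step 4: conclusion.** Let $W$ be any Gaussian walk coupled with the transcript. The variables $\|W\|_j$ are independent, and

$$
\mathbb E(\|W\|_j-\sigma)^2\le\sigma^{-2}\,\mathbb E(\|W\|_j^2-\sigma^2)^2=2\sigma^2/m_j.
$$

By Chebyshev's inequality, $|\,\|W\|_j-\sigma|>c_1h_j^s$ has probability at most $1/8$. By the strong law, the indices at which this happens have upper density at most $1/8$ almost surely.

Comparing with (13), we find almost surely infinitely many $j$ with $\|S-W\|_j\ge c_1h_j^s$. On the other hand,

$$\|S-W\|_j\le2\sqrt{m_j/T_j}\,\max_{T_j\le T\le2T_j}|S_T-W_T|.$$

For these $j$, and for a constant $c_2>0$ depending only on $\tau,r,s,\varepsilon$,

$$
\max_{T_j\le T\le2T_j}|S_T-W_T|\ge\frac{c_1h_j^s\sqrt{T_j}}{2\sqrt{m_j}}\ge c_2T_j^{\frac12-\frac s{s+1}}.
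$$

Since $S_T-W_T=T\mathcal E_T$, the theorem follows. ∎

### A.6 Proofs of Proposition 6 and Corollary 7

*Proof of Proposition 6.* The vector $(T(\widehat q_T-q))_{N<T\le2N}$ belongs to a nonrandom set of at most $4^N$ paths. Given its past, $W_T$ falls in a specified interval of length $2\sigma/5$ with probability at most $1/5$. So the probability that $W$ stays within $\sigma/5$ of one of these paths is at most $(4/5)^N$. The Borel–Cantelli lemma completes the proof. ∎

*Proof of Corollary 7.* Let $u(t)=[(1+t)\log\{(1+t)/\alpha^2\}]^{1/2}$, and let $B$ be a standard Brownian motion. By scaling,

$$
\sup_{T\ge m}\frac{|W_T|}{\sigma T\gamma_{T,m}}\overset{d}{=}\sup_{T\ge m}\frac{|B(T\omega_m)|}{u(T\omega_m)}\longrightarrow\Theta:=\sup_{t\ge0}\frac{|B(t)|}{u(t)}.
$$

The convergence is almost sure, because $m\omega_m\to0$ and $B/u$ is continuous and vanishes at infinity.

We have $\gamma_{T,m}\ge\{2\log(1/\alpha)/T\}^{1/2}$. By Theorem 2 and (8), $\sup_{T\ge m}|\widehat q_T-q|/\{\widehat\sigma(T)\gamma_{T,m}\}$ therefore also converges in law to $\Theta$.

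The process $L_t=(1+t)^{-1/2}\exp[B(t)^2/\{2(1+t)\}]$ is a continuous positive martingale that starts at one and tends to zero. Hence $\mathbb P(\sup_tL_t\ge x)=1/x$ for $x\ge1$. Finally, $L_t\ge1/\alpha$ is equivalent to $|B(t)|\ge u(t)$, and likewise with strict inequalities. So $\mathbb P(\Theta\ge1)=\mathbb P(\Theta>1)=\alpha$, which proves the claim. ∎
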